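# Stackelberg Routing on Parallel Networks With Horizontal Queues and Variable Free-Flow Speed

Claude

*Autonomous unpublished manuscript*

***Abstract*—Krichene, Reilly, Amin and Bayen proved that the Non-Compliant First (NCF) strategy is an optimal Stackelberg strategy on parallel networks with horizontal queues, provided that latency is constant in free-flow. We extend their theorem to latencies that increase in free-flow. We define a precedence relation between links and prove that a generalized NCF strategy, specified by one index and one scalar, is optimal whenever the links are totally ordered by this relation. This covers all networks of the original theorem, as well as Greenshields links of equal capacity and arbitrary lengths. The relation is exactly the condition under which one link can always be given to the selfish players before another. For piecewise affine or Greenshields-type flux functions, we compute an exactly optimal strategy in polynomial time on ordered networks, and on networks whose links consist of a bounded number of ordered lanes. If instead the links are arbitrary rescalings of one such flux function with non-constant free-flow speed, the optimal cost is NP-hard to approximate within any constant factor.**

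***Index Terms*—Fundamental diagram, Nash equilibrium, routing, Stackelberg game, transportation networks.**

## I. Introduction and Main Results

### A. Motivation and Related Work

In a Stackelberg routing game, a leader routes part of the demand so as to minimize total latency, and the remaining players, the followers, respond selfishly. On a road, the same flow can be carried at high speed or in a jam, so latency is not a function of flow alone. Krichene, Reilly, Amin and Bayen [1] modeled this with two-branch latency functions and found an optimal strategy on parallel networks. Their theorem requires the speed to remain constant up to capacity, an assumption they describe as essential to their derivation. It excludes the classical diagram of Greenshields [2], and every other diagram in which traffic slows down before it jams.

Later work has extended [1] in other directions. Jebbari et al. [3] determined the optimal cost as a function of the compliance rate. Bıyık et al. [4] introduced altruistic autonomous vehicles. Lazar et al. [5] gave a polynomial-time algorithm for parallel cell-transmission roads with bottlenecks and controlled autonomous vehicles. These models all keep a constant free-flow speed.

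For vertical queues, where latency is non-decreasing in the flow, the problem is NP-hard on parallel links with affine latencies [6]. Kumar and Marathe [7] gave a fully polynomial approximation scheme, which treats the choice of the followers' links as a knapsack problem. Kaporis and Spirakis [8] solved the case of affine latencies with a common slope exactly, by exchanging loads until the followers use a prefix of the links. We borrow the decomposition of [7], [8] and the exchange idea of [8]. For multi-lane roads we also use the equal-weight exchange known from knapsack proximity bounds [9].

Our contribution is to determine exactly when the exchange is valid in the presence of capacities and congested branches, and to show that on ordered networks the equilibrium constraints coupling the two groups of links can be dropped. To our knowledge, this is the first extension of the optimality theorem of [1] to variable free-flow speed.

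### B. Latency Functions for Horizontal Queues

A link $n$ has capacity $c_n>0$. Its state is a pair
$$(x_n,m_n)\in D_n=[0,c_n]\times\{0\}\;\cup\;(0,c_n)\times\{1\},$$
where $x_n$ is the flow and $m_n=1$ indicates congestion.

*Definition 1: HQ Latency Class:* A function $\ell_n:D_n\to(0,\infty)$ is an HQ latency if:

- (B1) $f_n=\ell_n(\cdot,0)$ is continuous and non-decreasing, and $xf_n(x)$ is convex. We write $a_n=f_n(0)$ and $b_n=f_n(c_n)$.
- (B2) $\ell_n(\cdot,1)$ is a decreasing bijection from $(0,c_n)$ onto $(b_n,\infty)$.

All latencies below are HQ. The HQSF class of [1] is the case $a_n=b_n$, with (B2) recording the invertibility used in [1, Definition 6]. An HQ latency arises from every continuous concave flux function that vanishes at zero and at jam density, has finite initial slope, and has a unique maximizer. Indeed, $xf_n(x)$ is then the length of the link times the free-flow density, which is convex in $x$.

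Let $u_n(\lambda)$ be the largest flow at which link $n$ can have latency $\lambda$, with $u_n(\lambda)=0$ for $\lambda<a_n$. By convexity, $f_n$ can be constant only on an initial interval. This gives the following properties.

- The function $u_n$ is continuous on $[a_n,\infty)$, hence upper semicontinuous everywhere. It increases on $[a_n,b_n]$ to $c_n$, and then decreases while remaining positive.
- For $\lambda>a_n$, exactly one state has latency $\lambda$, and it is congested if and only if $\lambda>b_n$. The states of latency $a_n$ are $(x,0)$ with $x\le u_n(a_n)$.

For example, a *Greenshields link* has $f_n(x)=2a_n/(1+\sqrt{1-x/c_n})$, $b_n=2a_n$, and
$$u_n(\lambda)=4c_n\frac{a_n}{\lambda}\Big(1-\frac{a_n}{\lambda}\Big),\qquad\lambda\ge a_n.\tag{1}$$

### C. Stackelberg Routing Game

The game is that of [1]. There are parallel links $[N]=\{1,\dots,N\}$, a demand $r>0$, and a compliance rate $\alpha\in[0,1)$. The non-compliant demand is $d=(1-\alpha)r$. An assignment $(\boldsymbol x,\boldsymbol m)$ of total flow $r$ has cost $C(\boldsymbol x,\boldsymbol m)=\sum_nx_n\ell_n(x_n,m_n)$. Its *level* is $\min_n\ell_n(x_n,m_n)$, and the links attaining this minimum are *tight*.

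A vector $\boldsymbol s\ge0$ of total $\alpha r$ *induces* $(\boldsymbol t,\boldsymbol m)$ if $\boldsymbol t\ge0$ has total $d$ and is supported on tight links of the assignment $(\boldsymbol s+\boldsymbol t,\boldsymbol m)$. It is a *Stackelberg strategy* if it induces some equilibrium. As in [1], its cost is that of the best induced equilibrium. We denote the optimal Stackelberg cost by $C^\star$.

Call an assignment *attainable* if its tight links carry at least $d$. These are exactly the assignments that arise from a strategy and an induced equilibrium. Thus $C^\star$ is the least cost of an attainable assignment. From a minimizer we obtain an optimal strategy by removing any $d$ units of flow from tight links.

### D. Precedence Between Links

The excess cost of loading link $n$ with $\delta$ units beyond $u_n(\lambda)$ is
$$E_n(\lambda,\delta)=\big(u_n(\lambda)+\delta\big)\big(f_n(u_n(\lambda)+\delta)-\lambda\big)$$
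if $\lambda<b_n$ and $0<\delta\le c_n-u_n(\lambda)$. We set $E_n(\lambda,0)=0$, and $E_n(\lambda,\delta)=\infty$ for all other $\delta>0$. By (B1), $E_n(\lambda,\cdot)$ is non-negative, convex and non-decreasing.

*Definition 2: Precedence:* Link $i$ precedes link $j$, written $i\preceq j$, if for every $\lambda<b_i$ with $u_j(\lambda)>0$,
$$u_i(\lambda)\ge u_j(\lambda)\quad\text{and}\quad E_i(\lambda,\delta)\ge E_j(\lambda,\delta)\ \ \text{for all }\delta\ge0.\tag{2}$$

In words, $i$ holds more followers and $j$ is cheaper to overload. The next proposition is proved in the Appendix.

*Proposition 1: Properties of Precedence:* The relation $\preceq$ is reflexive and transitive, and $i\preceq j$ implies $a_i\le a_j$ and $b_i\le b_j$. Each of the following conditions implies $i\preceq j$, whatever the congested branches are.

- (a) $b_i\le a_j$.
- (b) $c_i=c_j$, $f_i=L_if$ and $f_j=L_jf$, where $L_i\le L_j$ and $\log f$ is convex.
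- (c) $a_j<b_i\le b_j$, and $u_i-u_j$ is non-negative and non-increasing on $[a_j,b_i]$.

We number the links so that $i<j$ whenever $i\preceq j$ and $j\not\preceq i$. The network is *ordered* if $1\preceq2\preceq\dots\preceq N$.

By (a), every HQSF network is ordered. By (b), so is every network of roads with arbitrary lengths and a common diagram whose free-flow speed is a log-concave function of the flow. The Greenshields diagram is an example. Condition (c) allows unequal capacities. It covers affine latencies of common slope, and M/M/1 latencies, when these are used as free-flow branches with a common value of $b_n$.

### E. Main Results

For $S\subseteq[N]$, define
$$U_S(\lambda)=\sum_{n\in S}u_n(\lambda),\qquad\Lambda_S(\theta)=\min\{\lambda:U_S(\lambda)\ge\theta\},$$
and write $U=U_{[N]}$. Lemma 1 shows that $\Lambda_S(\theta)$ is the latency of a best Nash equilibrium of demand $\theta$ on $S$. Let $\Phi_S(r-\theta)$ be the minimum of $\sum_{n\notin S}x_nf_n(x_n)$ over flows of total $r-\theta$ on the links *outside* $S$. A minimum over an empty set is $\infty$.

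*Definition 3: Generalized NCF Strategy:* Let $\theta\in[d,r]$, and suppose that
$$J(S,\theta)=\theta\Lambda_S(\theta)+\Phi_S(r-\theta)$$
is finite. An NCF assignment for $(S,\theta)$ routes $\theta$ on $S$ as a best Nash equilibrium, and $r-\theta$ on the other links as a free-flow social optimum. The followers receive the first $d$ units of flow on $S$, in order of index. The remaining flow is denoted by $\mathrm{NCF}(S,\theta)$.

The two parts are computed independently, so the definition does not ensure that the followers want to stay on $S$. Our main result shows that on an ordered network they do, once the parameters are optimized.

*Theorem 1: NCF Is Optimal on Ordered Networks:* On an ordered network, a Stackelberg strategy exists if and only if $J([k],\theta)<\infty$ for some $k\in[N]$ and $\theta\in[d,r]$. In that case
$$C^\star=\min_{k\in[N],\ \theta\in[d,r]}J([k],\theta).\tag{3}$$
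Among the minimizers there is one with least $\Lambda_{[k]}(\theta)$. For any such minimizer, every $\mathrm{NCF}([k],\theta)$ is an optimal Stackelberg strategy.

For HQSF latencies this specializes to [1, Theorem 1] (see Remark 1). To treat arbitrary parallel networks, call $S$ *initial* if $j\in S$, $i<j$ and $i\preceq j$ together imply $i\in S$.

*Theorem 2: Precedence Is the Exact Pairwise Condition:*

- (a) On any parallel network that admits a Stackelberg strategy, some $\mathrm{NCF}(S,\theta)$ with $S$ initial is optimal.
- (b) If $i\not\preceq j$, there are a link $0$ with a triangular diagram and values $r,\alpha$ such that the network $\{0,i,j\}$ admits a Stackelberg strategy and, under every optimal one, the followers use $j$ while $i$ has strictly greater latency.

For the computational results we need a finite description of the links. A link is *piecewise standard* if its concave flux function has finitely many pieces, each of the form $A+B\rho$ or $B\rho-A\rho^2$ in the density $\rho$, and its length, coefficients and breakpoints are rational. Triangular and Greenshields links with rational data are examples. We take $r,\alpha$ rational and write $I$ for the input size. Outputs are exact real algebraic numbers.

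Link $n$ has *width* $\kappa_n$ and *lane latency* $\hat\ell_n$ if $\ell_n(x,m)=\hat\ell_n(x/\kappa_n,m)$. A network with given widths is *lane-ordered* if its lane latencies are totally ordered by $\preceq$. By Proposition 1(b), every Greenshields network is lane-ordered, with widths proportional to the capacities.

*Theorem 3: Algorithms:* Suppose that the links are piecewise standard. One can compute an optimal Stackelberg strategy, or decide that no strategy exists,

- (a) in time $(N+1)^wI^{O(1)}$, if the links can be partitioned into $w$ ordered subnetworks;
- (b) in time $16^KI^{O(1)}$, if the network is lane-ordered with widths in $\{1,\dots,K\}$.

Moreover:

- (c) Suppose that the network is lane-ordered with arbitrary rational widths, that it admits a strategy at rate $\alpha$, and that $c=\max_nc_n<d$. In time $I^{O(1)}$ one can compute a strategy for rate $\alpha+c/r$ whose cost is at most the optimal cost at rate $\alpha$.

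Unless P = NP, neither the bound on the widths in (b) nor the extra compliance in (c) can simply be omitted.

*Theorem 4: A Dichotomy for Arbitrary Widths:* Fix a piecewise standard link with latency $\ell$. Consider networks with latencies $L_n\ell(x/\kappa_n,m)$, for arbitrary positive rationals $L_n,\kappa_n$. If $\ell(\cdot,0)$ is constant, an optimal strategy can be computed in polynomial time. Otherwise, approximating $C^\star$ within any constant factor is NP-hard, even on instances that have a Nash equilibrium.

**TABLE I. Stackelberg routing on parallel networks with horizontal queues.** The last four rows assume piecewise standard links.

| Setting | Result |
|---|---|
| Constant free-flow latency | NCF optimal, polynomial time [1] |
| Ordered HQ links | Generalized NCF optimal (Theorem 1) |
| Boundedly many ordered subnetworks | Exact, polynomial time (Theorem 3) |
| Lane-ordered, at most $K$ lanes per link | Exact, time $16^KI^{O(1)}$ (Theorem 3) |
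| Lane-ordered, arbitrary widths, $c<d$ | Optimal cost matched with extra compliance $c/r$ (Theorem 3) |
| One diagram with variable free-flow speed, arbitrary widths | No constant-factor approximation unless P = NP (Theorem 4) |

## II. Nash Equilibria and Induced Equilibria

In this section we characterize best Nash equilibria. We then replace attainable assignments by simpler objects with the same optimal value.

### A. Best Nash Equilibrium

*Lemma 1: Best Nash Equilibrium:* The subnetwork $S$ has a Nash equilibrium of demand $\theta>0$ if and only if $U_S(\lambda)\ge\theta$ for some $\lambda$. In that case the best equilibria have latency $\Lambda_S(\theta)\le\max_{n\in S}b_n$. If $\Lambda_S(\theta)>a_n$ for all $n\in S$, then $U_S(\Lambda_S(\theta))=\theta$.

*Proof:* An equilibrium of latency $\lambda$ has cost $\theta\lambda$ and satisfies $x_n\le u_n(\lambda)$ for all $n\in S$. Hence $U_S(\lambda)\ge\theta$.

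Conversely, if this inequality has a solution, then by upper semicontinuity it has a least one, $\lambda$. Taking the limit from the left gives
$$\sum_{n\in S:\,a_n<\lambda}u_n(\lambda)\le\theta\le U_S(\lambda),$$
which proves the last claim. Put each link with $a_n<\lambda$ in its state of latency $\lambda$, and distribute the remaining flow over the links with $a_n=\lambda$, giving each at most $u_n(\lambda)$. This is an equilibrium. Finally, $U_S$ is decreasing beyond $\max_{n\in S}b_n$, so $\lambda$ cannot exceed that value. ■

### B. Plans

*Definition 4: Plan:* A plan consists of a level $\lambda>0$ and overloads $\boldsymbol\delta\ge0$ such that every $E_n(\lambda,\delta_n)$ is finite and
$$U_F(\lambda)\ge d,\qquad U(\lambda)+\sum_n\delta_n\ge r,\tag{4}$$
where $F=\{n:\delta_n=0,\ u_n(\lambda)>0\}$ is its *follower set*. Its value is
$$V=\lambda r+\sum_nE_n(\lambda,\delta_n).$$

If $\lambda\ge b_n$, then $\delta_n=0$ and $u_n(\lambda)>0$. Therefore
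$$n\notin F\ \Longrightarrow\ \lambda<b_n.\tag{5}$$
We write $\mathrm P(S)$ for the problem of minimizing $V$ over plans with $\delta_n=0$ on $S$ and $U_S(\lambda)\ge d$.

*Lemma 2: Equivalence of Plans and Assignments:*

- (a) An attainable assignment yields a plan of the same level whose value is at most its cost.
- (b) A plan yields an attainable assignment whose cost is at most its value.
- (c) If a plan exists, then optimal plans exist, they have value $C^\star$, and one of them has least level $\lambda^\star$. Every feasible $\mathrm P(S)$ attains its minimum.

*Proof:* (a) Let $\lambda$ be the level and put $\delta_n=(x_n-u_n(\lambda))^+$. Tight links have $\delta_n=0$, so (4) holds. If $\lambda\ge b_n$, every state of latency at least $\lambda$ has flow at most $u_n(\lambda)$. Thus $\delta_n>0$ implies $\lambda<b_n$, and
$$E_n(\lambda,\delta_n)\le x_n\big(\ell_n(x_n,m_n)-\lambda\big)$$
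holds for all $n$. Summing gives the claim.

(b) If $U(\lambda)\ge r$, take a best Nash equilibrium of the whole demand. It is attainable and costs at most $\lambda r$. Otherwise, multiply $\boldsymbol\delta$ by a factor in $(0,1]$ so that the second inequality in (4) becomes an equality. This preserves $F$ and does not increase $V$. Set $x_n=u_n(\lambda)+\delta_n$, with $m_n=1$ exactly when $\lambda>b_n$. All latencies are at least $\lambda$, with equality on $F$, and the cost is the value of the rescaled plan.

(c) Take a sequence of plans $(\lambda^h,\boldsymbol\delta^h)$ with convergent values. The levels are bounded above, and bounded below by $\min_na_n$. Passing to a subsequence, assume that $\lambda^h\to\lambda$, that $u_n(\lambda^h)+\delta_n^h\to x_n$, and that $Z=\{n:\delta_n^h=0\}$ is constant.

Put $\delta_n=0$ on $Z$ and $\delta_n=(x_n-u_n(\lambda))^+$ elsewhere. Upper semicontinuity preserves (4), as well as the constraints of $\mathrm P(S)$ if they are imposed. For $n\notin Z$ we have $\lambda\le f_n(x_n)\le b_n$, so
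$$E_n(\lambda,\delta_n)\le x_n(f_n(x_n)-\lambda)=\lim_hE_n(\lambda^h,\delta_n^h).$$
We obtain a plan of level $\lambda$ whose value is at most the limiting value. Apply this first to a minimizing sequence, and then to optimal plans whose levels tend to their infimum. The optimal value is $C^\star$ by (a) and (b). ■

## III. Optimal Stackelberg Strategies

The proof of Theorem 1 has two parts. We first show that some optimal assignment has NCF form (Lemma 3). We then show that on an ordered network, no NCF assignment for a prefix costs less than $C^\star$, even if it is not attainable (Lemma 4).

### A. Links Used by the Followers

The following lemma implies Theorem 2(a).

*Lemma 3:* If a Stackelberg strategy exists, there is an attainable NCF assignment of cost $C^\star$ for a pair $(S,\theta)$ such that $S$ is initial and
$$\max_{n\in S}a_n\le\Lambda_S(\theta)\le\lambda^\star.$$

*Proof:* Among optimal plans of level $\lambda^\star$, choose one that minimizes $\sum_{n\in F}n$. Suppose that $j\in F$, $i\notin F$, $i<j$ and $i\preceq j$. By (5), the inequalities (2) apply at $\lambda^\star$. In particular $u_i(\lambda^\star)>0$, so $\delta_i>0$. Exchanging $\delta_i$ and $\delta_j$ replaces $j$ by $i$ in $F$. By (2), it preserves (4) and does not increase $V$. This contradicts the choice of plan, so $F$ is initial.

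*Case 1: $U(\lambda^\star)\ge r$.* A best Nash equilibrium of the whole demand costs at most $\lambda^\star r\le C^\star$, so it is optimal. Take $\theta=r$ and $S=\{n:a_n\le\Lambda_{[N]}(r)\}$, which is initial by Proposition 1.

*Case 2: $U(\lambda^\star)<r$.* Take $S=F$, $\theta=U_F(\lambda^\star)$, and the optimal assignment constructed in Lemma 2(b). Its restriction to $S$ is a Nash equilibrium of latency $\lambda^\star$. Substituting an equilibrium of lower latency would preserve attainability and reduce the cost. Hence $\Lambda_S(\theta)=\lambda^\star$.

Each link outside $S$ is in free-flow, and either has latency strictly above $\lambda^\star$ or satisfies $a_n\ge\lambda^\star$. Every sufficiently small feasible redistribution among these links therefore preserves attainability. Their flows are thus a local minimum of the convex problem defining $\Phi_S(r-\theta)$, and hence a global minimum. ■

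### B. Proof of Theorem 1: NCF Is Optimal on Ordered Networks

If a link outside the prefix is faster than the prefix, followers will move to it. The next lemma shows that this can be accommodated at no extra cost.

*Lemma 4:* Let the network be ordered, let $\boldsymbol x$ be the flow of an NCF assignment for $([k],\theta)$, and let $\lambda=\Lambda_{[k]}(\theta)$. There is a plan of level $\mu\le\lambda$ and value at most $J([k],\theta)$. If $\mu=\lambda$, then $f_n(x_n)\ge\lambda$ for all $n>k$.

*Proof:* By Lemma 1 and Proposition 1, $\lambda\le b_k\le b_n$ for $n>k$. The function
$$G(\nu)=U_{[k]}(\nu)+\sum_{n>k}\max\{x_n,u_n(\nu)\}$$
is upper semicontinuous. It satisfies $G(\lambda)\ge r$, and equals $r-\theta$ for $\nu<a_1$. Let $\mu\le\lambda$ be the least solution of $G(\mu)\ge r$.

Set $\delta_n=0$ for $n\le k$ and $\delta_n=(x_n-u_n(\mu))^+$ for $n>k$. If $\delta_n>0$, then $\mu<b_n$, so the excess costs are finite. Also $U(\mu)+\sum_n\delta_n=G(\mu)\ge r$, and
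$$U_F(\mu)=G(\mu)-\sum_{n:\,\delta_n>0}x_n\ge r-(r-\theta)\ge d.$$
Thus $(\mu,\boldsymbol\delta)$ is a plan. Let $V$ be its value.

Let $Q=\{n>k:f_n(x_n)<\mu\}$ and $e_n(x)=x(f_n(x)-\mu)$. For $n\in Q$ we have $a_n<\mu$, $x_n<u_n(\mu)$ and $\delta_n=0$. For every other $n>k$ we have $E_n(\mu,\delta_n)=e_n(x_n)$. Therefore
$$J([k],\theta)-V=(\lambda-\mu)\theta+\sum_{n\in Q}e_n(x_n).\tag{6}$$
If $Q$ is empty, both claims follow. Assume that it is not.

For $i\le k$ and $n\in Q$ we have $a_i\le a_n<\mu$, so $u_i$ and $u_n$ are continuous at $\mu$. For $\nu<\mu$,
$$r>G(\nu)\ge U_{[k]}(\nu)+\sum_{n\in Q}\big(u_n(\nu)-x_n\big)+r-\theta.$$
Letting $\nu\uparrow\mu$ gives
$$0<\sum_{n\in Q}\big(u_n(\mu)-x_n\big)\le\theta-U_{[k]}(\mu).\tag{7}$$
Since $U_{[k]}(\lambda)\ge\theta$, this forces $\mu<\lambda$, which proves the last claim of the lemma. Moreover $\lambda>a_k$, so $U_{[k]}(\lambda)=\theta$ by Lemma 1.

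For $n\in Q$, the convex function $e_n$ vanishes at $u_n(\mu)\in(0,c_n)$ and has a finite, non-negative right derivative there. Let $\sigma$ be the largest of these derivatives, attained at $j\in Q$. Convexity and (7) give
$$-\sum_{n\in Q}e_n(x_n)\le\sigma\big(\theta-U_{[k]}(\mu)\big).\tag{8}$$
Convexity also gives $E_j(\mu,\eta)\ge\sigma\eta$ for all $\eta\ge0$.

For $i\le k$, put $\eta_i=u_i(\lambda)-u_i(\mu)$. If $\eta_i>0$, then $\mu<b_i$. Using $i\preceq j$ and $f_i(u_i(\lambda))\le\lambda$, we obtain
$$\sigma\eta_i\le E_j(\mu,\eta_i)\le E_i(\mu,\eta_i)\le u_i(\lambda)(\lambda-\mu).$$
The inequality between the outer terms is trivial if $\eta_i\le0$. Summing it over $i\le k$ gives
$$\sigma\big(\theta-U_{[k]}(\mu)\big)\le\theta(\lambda-\mu).$$
Together with (8), this shows that (6) is non-negative. ■

We can now prove Theorem 1. If some $J([k],\theta)$ is finite, Lemmas 4 and 2 show that a strategy exists and that $C^\star\le J([k],\theta)$. Conversely, suppose that a strategy exists. The initial sets of an ordered network are its prefixes, so Lemma 3 gives a pair with $J([k],\theta)=C^\star$ and $\Lambda_{[k]}(\theta)\le\lambda^\star$. This proves the existence criterion and (3).

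For any minimizer of (3), the plan of Lemma 4 is optimal, so
$$\lambda^\star\le\mu\le\Lambda_{[k]}(\theta).$$
Hence the least value of $\Lambda_{[k]}(\theta)$ among minimizers is attained and equals $\lambda^\star$. For such a minimizer, $\mu=\Lambda_{[k]}(\theta)$. By Lemma 4, in every corresponding NCF assignment the links outside $[k]$ have latency at least $\lambda^\star$. The followers are therefore on tight links, and the cost is $C^\star$. ■

*Remark 1: The HQSF Case:* Let $a_n=b_n$ for all $n$, with $a_1<\dots<a_N$. Then $U$ increases only by jumps, so $\Lambda_{[N]}(d)=a_{\bar k}$ for some $\bar k$. Every attainable assignment has level at least $a_{\bar k}$. Each link $n<\bar k$ thus has latency at least $a_{\bar k}$ and flow at most $u_n(a_{\bar k})$. As in [1], filling the links in order is cheapest under these bounds. In Theorem 1 we may therefore take $k=\bar k$ and $\theta=\min\{r,U(a_{\bar k})\}$, which gives the strategy of [1].

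*Corollary 1: Reduction to Convex Problems:* Suppose that the network is ordered and admits a strategy, and that each $z\mapsto u_n(1/z)$ is concave on $(0,1/a_n]$, as it is for triangular and Greenshields links. Then (3) reduces to $N$ convex problems in the scalar $\theta$.

*Proof:* By Lemma 3, we may restrict $\theta$ to the interval on which $a_k\le\Lambda_{[k]}(\theta)<\infty$. On this interval,
$$1/\Lambda_{[k]}(\theta)=\max\{z\in(0,1/a_k]:U_{[k]}(1/z)\ge\theta\}$$
is positive, concave and non-increasing. Thus $\Lambda_{[k]}$ is convex and non-decreasing, and $\theta\Lambda_{[k]}(\theta)$ is convex. The function $\Phi_{[k]}$ is convex by (B1). ■

### C. Proof of Theorem 2(b): Necessity of Precedence

Suppose that $i\not\preceq j$. Choose $\lambda_0<b_i$ at which Definition 2 fails, and write $\bar u_i=u_i(\lambda_0)$ and $\bar u_j=u_j(\lambda_0)>0$. There is $\delta>0$ such that $e=E_i(\lambda_0,\delta)$ is finite and
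$$\bar u_i<\bar u_j\quad\text{or}\quad e<E_j(\lambda_0,\delta).\tag{9}$$
Let link $0$ be triangular, with free-flow latency $\lambda_0$ and capacity $M>c_i+c_j$. Set
$$d=M+\bar u_j,\qquad r=d+\bar u_i+\delta.$$
Overloading only $i$, by $\delta$, gives a plan of level $\lambda_0$. Hence $C^\star\le\lambda_0r+e$.

In an optimal assignment, link $0$ is tight because $d>c_i+c_j$. The level $\lambda$ therefore satisfies $\lambda_0\le\lambda\le\lambda_0+e/r$, and tends to $\lambda_0$ as $M\to\infty$.

Suppose that $i$ is tight in optimal assignments along a sequence $M\to\infty$. Upper semicontinuity gives $\limsup x_i\le\bar u_i$. Since $x_0\le M$, along a subsequence $x_j\to\xi\ge\bar u_j+\delta$. For large $M$ we then have $x_j>u_j(\lambda)$. Thus $j$ is not tight, and $\lambda_0\le\lambda<b_j$ as in Lemma 2(a).

Attainability now requires $x_i\ge d-M=\bar u_j$, so $\bar u_i\ge\bar u_j$. The cost is at least $\lambda_0r+x_j(f_j(x_j)-\lambda_0)$, so in the limit
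$$e\ge E_j(\lambda_0,\xi-\bar u_j)\ge E_j(\lambda_0,\delta).$$
This contradicts (9). For all large $M$, link $i$ is therefore not tight in any optimal assignment. Since $d>M$, the followers use $j$. ■

## IV. Complexity of Computing Optimal Strategies

Throughout this section the links are piecewise standard. By Lemma 2, it suffices to solve $\mathrm P(S)$ for each $S$ in a family that contains the follower set of some optimal plan.

### A. A Fixed Set of Links

We use the following result [10], [11]. For a fixed number of variables, a cylindrical algebraic decomposition adapted to a family of integer polynomials, with an algebraic sample point in each cell, can be computed in time polynomial in their number, degrees and bit size. In fixed dimension one can therefore decide first-order sentences in polynomial time. One can also find a point of a semialgebraic set that minimizes the first coordinate, whenever the minimum is attained.

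*Lemma 5:* The problem $\mathrm P(S)$ can be solved, or found infeasible, in time $I^{O(1)}$.

*Proof:* Express the flux in terms of the number $y$ of vehicles on the link, that is, length times density. A state of flow $x$ then has cost $y$ and latency $y/x$. For $A\ne0$, the pieces $x=A+By$ and $x=By-Ay^2$ give, respectively,
$$u_n(\lambda)=\frac{A}{1-B\lambda},\qquad u_n(\lambda)=\frac{B\lambda-1}{A\lambda^2}.$$
A piece with $A=0$ only determines $u_n(a_n)$. Thus $u_n$ is piecewise rational, with rational breakpoints.

For $p\ge0$ and $n\notin S$, let $g_n$ be the minimum of $E_n(\lambda,\delta)-p\delta$ over $\delta\ge0$, and let $[\delta_n^-,\delta_n^+]$ be the set of minimizers. For $n\in S$, set these three numbers to zero. They also vanish if $\lambda\ge b_n$. In the remaining case, they are found by minimizing $xf_n(x)-(\lambda+p)x$ over $[u_n(\lambda),c_n]$. Each extreme minimizer is an endpoint, a breakpoint, or the stationary point
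$$y=\frac{B-1/(\lambda+p)}{2A}$$
of a parabolic piece. Hence $g_n$ and $\delta_n^\pm$ are piecewise rational in $(\lambda,p)$, with pieces delimited by polynomially many curves of bounded degree.

Fix $\lambda$ with $U_S(\lambda)\ge d$, and put
$$R=(r-U(\lambda))^+,\qquad H=\sum_{n\notin S:\ \lambda<b_n}\big(c_n-u_n(\lambda)\big).$$
We must minimize the convex function $\sum_nE_n(\lambda,\delta_n)$ subject to $\sum_n\delta_n=R$ and $\delta_n=0$ on $S$. If $R>H$, this is infeasible. If $R=H$, the overloads are forced. If $R<H$, there is a Lagrange multiplier $p\ge0$ with
$$\sum_n\delta_n^-\le R\le\sum_n\delta_n^+.$$
For any such $p$, the minimum is $pR+\sum_ng_n$, and it is attained by any $\delta_n\in[\delta_n^-,\delta_n^+]$ of total $R$.

Consider the triples $(V,\lambda,p)$ that satisfy one of the two feasible cases, with $V$ the corresponding plan value. The curves above divide the plane into polynomially many cells. On each cell, all the sums are rational functions of polynomial degree and bit size. The triples therefore form a semialgebraic subset of $\mathbb R^3$ with a description of polynomial size. If it is non-empty, its least $V$ is attained by Lemma 2(c). The cited result finds a minimizing triple, from which we recover $\boldsymbol\delta$. ■

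The conversion to a strategy in Lemma 2(b) requires only arithmetic and univariate root finding, so it also takes polynomial time.

### B. Proof of Theorem 3

*Part (a):* The statement $i\preceq j$ is a first-order sentence in a bounded number of variables, so the relation can be computed in polynomial time. A minimum partition into chains is then obtained by bipartite matching. An initial set meets each chain in a prefix, which leaves at most $(N+1)^w$ candidates. By the proof of Lemma 3, one of them is the follower set of an optimal plan. ■

For the other two parts, number the links in the order of their lane latencies, and write $\kappa(X)=\sum_{n\in X}\kappa_n$. With hats denoting lane quantities,
$$u_n=\kappa_n\hat u_n,\qquad E_n(\lambda,\delta)=\kappa_n\hat E_n(\lambda,\delta/\kappa_n).$$

*Lemma 6: Exchange of Groups of Links:* Consider a plan on a lane-ordered network. Let $X\subseteq[N]\setminus F$ and $Y\subseteq F$ be non-empty, with $\max X<\min Y$ and $\kappa(X)\le\kappa(Y)$. The overloads on $X$ can be transferred to $Y$ without increasing $V$. The new follower set $F'=(F\cup X)\setminus Y$ satisfies
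$$U_{F'}(\lambda)\ge U_F(\lambda)-\big(\kappa(Y)-\kappa(X)\big)\max_{j\in Y}\hat u_j(\lambda).\tag{10}$$

*Proof:* By (5), the inequalities (2) hold for the lanes of every $i\in X$ and $j\in Y$. In particular $\hat u_i(\lambda)\ge\hat u_j(\lambda)>0$, which gives (10) and shows that $\delta_i>0$.

Put $\eta=\sum_{i\in X}\delta_i/\kappa(Y)$. Set the overloads on $X$ to zero, and give each $j\in Y$ the overload $\kappa_j\eta$. The total overload is unchanged. The weights $\kappa_i/\kappa(Y)$, $i\in X$, sum to at most one, and $\hat E_j(\lambda,0)=0$. By convexity and (2),
$$E_j(\lambda,\kappa_j\eta)\le\kappa_j\sum_{i\in X}\frac{\kappa_i}{\kappa(Y)}\hat E_j(\lambda,\delta_i/\kappa_i)\le\frac{\kappa_j}{\kappa(Y)}\sum_{i\in X}E_i(\lambda,\delta_i).$$
Summing over $j\in Y$ completes the proof. ■

*Part (b):* Choose an optimal plan that minimizes $\sum_{n\in F}n\kappa_n$. It admits no pair $X,Y$ as in Lemma 6 with $\kappa(X)=\kappa(Y)$, since the exchange would give an optimal plan with a smaller sum. In particular, $F$ meets the links of each width in a prefix.

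Let $q=|F|$, $X_0=[q]\setminus F$ and $Y_0=F\setminus[q]$. These two sets have equal size, and we claim that it is less than $K$. Otherwise, take $K$ links from each, and form the two sequences of partial sums of their widths. Name them $0=P_0<\dots<P_K$ and $0=P'_0<\dots<P'_K$, so that $P_K\le P'_K$. For each $h$, let $h'$ be the least index with $P'_{h'}\ge P_h$. The $K+1$ differences $P'_{h'}-P_h$ lie in $\{0,\dots,K-1\}$, so two of them coincide. Subtracting gives non-empty subsets of $X_0$ and $Y_0$ of equal width, a contradiction.

The set $F$ is determined by how many links of each width it contains. It is therefore determined by $q$ and the multisets of widths in $X_0$ and $Y_0$. There are $\binom{2K-1}{K}\le4^{K-1}$ multisets of fewer than $K$ elements of $[K]$. This gives an explicit family of at most $16^{K-1}N$ candidates. ■

*Part (c):* Take an optimal plan for follower demand $d$, and let $k\ge0$ be maximal with $\kappa([k])\le\kappa(F)$. We show that $\mathrm P([k])$, with follower demand $d-c$, has value at most $C^\star$. It then suffices to solve the $N$ prefix problems.

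The claim is clear if $F=[k]$. Otherwise $k<N$, the set $Y=F\setminus[k]$ is non-empty, and $X=[k]\setminus F$ satisfies
$$0\le\kappa(Y)-\kappa(X)<\kappa_{k+1}.$$
Some $i\le k+1$ lies outside $F$, so $\lambda<b_i\le b_{k+1}$. By (2), $\hat u_j(\lambda)\le\hat u_{k+1}(\lambda)$ for every $j\in Y$.

If $X$ is non-empty, apply Lemma 6. If it is empty, leave the overloads unchanged, and note that (10) holds trivially for $F'=[k]$. In both cases the overloads vanish on $[k]$, the value is at most $C^\star$, and
$$U_{[k]}(\lambda)\ge d-\kappa_{k+1}\hat u_{k+1}(\lambda)\ge d-c>0.$$
This proves the claim. ■

### C. Proof of Theorem 4

If $\ell(\cdot,0)$ is constant, the network is ordered and Theorem 3(a) applies. This is the case treated in [1]. Otherwise, normalize the fixed link to capacity one, and write $u$ and $a<b$ for its data. Fix a rational $\lambda_0\in(a,b)$. Then $\xi=u(\lambda_0)\in(0,1)$ is rational.

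We reduce from Subset Sum [12]. The input consists of positive integers $\kappa_1,\dots,\kappa_q$ of total $W$ and an integer target $T$ with $0<T<W$.

Put $\eta=\min\{\xi,1-\xi\}/(2W)$. The fixed function $u$ is Lipschitz near $\lambda_0$. We can therefore choose a rational $\gamma\in(0,\lambda_0)$, of order $1/W$, such that $|\lambda-\lambda_0|\le\gamma$ implies $|u(\lambda)-\xi|\le\eta$. Let $M$ be the least integer such that, for both signs,
$$M\big(1-u((\lambda_0\pm\gamma)b/\lambda_0)\big)>W.\tag{11}$$
Since $u$ is piecewise rational and equals one only at $b$, the integer $M$ has polynomial bit size.

Set $d=M+\xi T$ and $r=d+W-T$. Given a rational factor $\Gamma\ge1$, use the following rescalings of $\ell$:

- an *item link* with length factor $1$ and width $\kappa_i$, for each $i\in[q]$;
- an *anchor* with length factor $\lambda_0/b$ and width $M$;
- a *bypass* of width $r$, whose latency when empty is $\beta=4\Gamma br/(1-\xi)$.

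The bypass has capacity $r$, so a Nash equilibrium exists by Lemma 1.

Suppose that some subset sums to $T$. Run its links at latency $\lambda_0$, saturate the anchor and the other item links, and leave the bypass empty. The total flow is $r$ and the tight flow is $d$. Hence $C^\star\le br$.

Conversely, suppose that an attainable assignment costs less than $2\Gamma br=\beta(1-\xi)/2$. Since $r\ge1$, its level $\lambda$ is below $\beta$. The bypass is thus not tight, and it carries less than $(1-\xi)/2$. Let $T'$ be the total width of the tight item links. Attainability gives
$$Mu(\lambda b/\lambda_0)+T'u(\lambda)\ge M+\xi T.\tag{12}$$
By (11) and the unimodality of $u$, this forces $|\lambda-\lambda_0|\le\gamma$. Then (12) gives $\xi(T-T')\le\eta W\le\xi/2$, so $T'\ge T$.

Counting all the flow gives
$$r<M+T'(\xi+\eta)+(W-T')+(1-\xi)/2.$$
Thus $(1-\xi)(T'-T)<\eta W+(1-\xi)/2\le1-\xi$, so $T'\le T$. The tight item links therefore solve the Subset Sum instance.

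Consequently $C^\star\le br$ on positive instances and $C^\star\ge2\Gamma br$ on negative ones. A $\Gamma$-approximation would distinguish the two. ■

## V. Numerical Example

This example shows that the saturation rule of [1] has to be replaced by an optimization over $\theta$. Take three Greenshields links of unit capacity, with $(a_1,a_2,a_3)=(1,3,5)$, $r=9/4$ and $\alpha=1/2$. The network is ordered and $d=9/8$. By (1),
$$U_{[2]}(\lambda)=\frac{16}{\lambda}-\frac{40}{\lambda^2}\quad(\lambda\ge3),\qquad U(\lambda)=\frac{36}{\lambda}-\frac{140}{\lambda^2}\quad(\lambda\ge5).$$

In (3), the choice $k=1$ is infeasible because $d>1$. The choice $k=3$ gives the best Nash equilibrium, with latency $20/3$ and cost $15$. For $k=2$ the objective is convex, as in Corollary 1. At $\theta=3/2$ the level is $4$, and the marginal costs of the prefix and of link $3$ both equal $10$, so this is the minimizer. Each link carries $3/4$, link $1$ is congested, and
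$$\mathrm{NCF}([2],3/2)=(0,\,3/8,\,3/4),\qquad C^\star=6+5=11.$$

The rule of [1] would first compute the best equilibrium of the followers alone, which puts $\bar t_2\in(0.27,0.28)$ on link $2$. It would then saturate that link by choosing $\boldsymbol s=(0,\,1-\bar t_2,\,1/8+\bar t_2)$. In any equilibrium induced by $\boldsymbol s$, the followers use link $1$ and at least one other link.

- If they used only links $1$ and $2$, these links would carry $17/8-\bar t_2$, which exceeds $\max(u_1+u_2)=8/5$.
- If they used only links $1$ and $3$, these links would carry $5/4+\bar t_2$, which exceeds $\max(u_1+u_3)=18/13$.

They therefore use all three links, and the cost is at least $15$. Here saturation gains nothing over selfish routing, whereas the generalized strategy lowers the cost from $15$ to $11$.

## VI. Summary and Concluding Remarks

On parallel networks, a generalized NCF strategy is optimal whenever the links are totally ordered by precedence, and constant free-flow speed is only one way to obtain such an order. For piecewise standard flux functions, this structure gives exact polynomial-time algorithms. They apply in particular to Greenshields roads with arbitrary lengths and speed limits, a common lane capacity, and a bounded number of lanes. With arbitrary widths, any variation of the free-flow speed in a piecewise standard diagram makes the optimal cost NP-hard to approximate within a constant factor.

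All these results concern static equilibria and assume that the followers reach the best induced equilibrium. We have not tried to optimize the polynomial in Lemma 5. We leave open whether the exponent of $N$ in Theorem 3(a) can be made independent of $w$, and whether the dependence on $K$ in Theorem 3(b) can be made polynomial.

## Appendix

### Proof of Proposition 1

Reflexivity is immediate. Let $i\preceq j$. If $a_j<a_i$, any $\lambda\in(a_j,a_i)$ violates the first inequality in (2). If $b_j<b_i$, then $\lambda=b_j$ violates the second, since $E_i(\lambda,\delta)<\infty=E_j(\lambda,\delta)$ for small $\delta>0$. Hence $a_i\le a_j$ and $b_i\le b_j$.

For transitivity, let $i\preceq j\preceq k$, $\lambda<b_i$ and $u_k(\lambda)>0$. Then $\lambda<b_j$, so (2) holds for $(j,k)$. In particular $u_j(\lambda)>0$, so (2) also holds for $(i,j)$, and therefore for $(i,k)$.

For the sufficient conditions, fix $\lambda<b_i$ with $u_j(\lambda)>0$. Then $\lambda\ge a_j$, so under (a) there is nothing to check. In the other cases, write $\bar u_n=u_n(\lambda)$. It suffices to consider $0<\delta\le c_i-\bar u_i$.

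Under (b), $f_i(\bar u_j)\le f_j(\bar u_j)=\lambda$, so $\bar u_j\le\bar u_i$. For $n\in\{i,j\}$,
$$E_n(\lambda,\delta)=\lambda(\bar u_n+\delta)\left(\frac{f(\bar u_n+\delta)}{f(\bar u_n)}-1\right).$$
The last factor is non-negative, and it is non-decreasing in $\bar u_n$ because $\log f$ is convex. This proves (2).

Under (c), $\bar u_j\le\bar u_i$ by assumption. Let $\mu=f_i(\bar u_i+\delta)\in(\lambda,b_i]$. Then
$$u_j(\mu)-\bar u_j\ge u_i(\mu)-\bar u_i\ge\delta.$$
Hence $\bar u_j+\delta\le c_j$ and $f_j(\bar u_j+\delta)\le\mu$. It follows that
$$E_j(\lambda,\delta)\le(\bar u_j+\delta)(\mu-\lambda)\le E_i(\lambda,\delta).\qquad■$$
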